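# Learning Polynomial Threshold Functions under Isoperimetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial regression learns halfspaces agnostically under broad families of distributions, because linear forms with exponential tails are determined by their moments. Polynomials of higher degree have heavier tails, and guarantees for their threshold functions have relied on product structure, uniform convexity or low intrinsic dimension. We show that a Poincaré inequality and an upper bound on the Hessian of the potential suffice. Under these conditions, every Boolean function of $m$ degree-$k$ polynomial threshold functions has sandwiching polynomials whose degree does not depend on the dimension. For fixed parameters, this gives polynomial-time agnostic and testable learning with error $\mathrm{opt}+\varepsilon$. No convexity is needed. By the recent proofs of the Kannan–Lovász–Simonovits conjecture, the result covers the Gaussian smoothing of every isotropic log-concave distribution. The degree is polynomial in $m/\varepsilon$ under a log-Sobolev inequality, and is a $k$-fold exponential in general. We also show that sub-Gaussian tails cannot replace isoperimetry, even for $k=2$.

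## 1 Introduction

Agnostic learning asks for a classifier that competes with the best member of a given class when nothing is assumed about the labels. The task is believed to be intractable for arbitrary inputs, so a central question is which assumptions on the input distribution make it tractable. The main tool is polynomial regression (Kalai et al., 2008). It runs in time $d^{O(D)}$ on $\mathbb R^d$ if every concept is close to a polynomial of degree $D$. Approximators that bound the concept from above and below also allow the distributional assumption to be tested (Rubinfeld and Vasilyan, 2023; Gollakota et al., 2023).

For halfspaces, very weak assumptions give a degree independent of $d$. Klivans and Meka (2013) and Kane et al. (2013) treat functions of a constant number of halfspaces under log-concave distributions. In the smoothed model, where the input carries a little Gaussian noise, exponential tails in every direction are enough.

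Much less is known for polynomial threshold functions (PTFs) $\mathbf 1\{p(x)\ge0\}$. If $X$ is log-concave and $p$ has degree $k$, the tail of $p(X)$ can decay like $\exp(-t^{1/k})$. Under such tails, univariate polynomials cannot approximate a threshold at any degree (Bun and Steinke, 2015). For Gaussian inputs, Hermite expansions avoid this obstacle, but they have no counterpart for general distributions. To our knowledge, it has been open whether PTFs of constant degree can be learned agnostically in polynomial time under smoothed log-concave distributions.

In this work we answer this question affirmatively, and show that isoperimetry is the relevant property. We prove that a Poincaré inequality allows only one source of heavy tails for a polynomial, namely products of polynomials of lower degree. After boundedly many products are removed, the remainder has sub-exponential moments up to any prescribed order. An induction on the degree then produces the approximators. Figure 1 shows how the results fit together.

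```
       Isoperimetry (Assumption 1)            Smoothness (Assumption 2)
          |                   \                        |
 Flat polynomials (Props. 6, 8) `------>  Anti-concentration (Prop. 13)
          |                                            |
 Envelopes (Thm. 11, Cor. 12)  -------->     Sandwiching (Thm. 14)
                                                       |
                                             Learning (Cors. 17-19)
```
*Figure 1: Dependence among the results.*

### 1.1 Our main contributions

- In Section 3, we prove that a polynomial with a flat leading tensor has an almost constant gradient norm under any Poincaré inequality. This is the main new estimate.
- In Section 4, we approximate bounded Lipschitz functions of polynomials at a dimension-free degree, with pointwise error bounds. Only isoperimetry is used.
- In Section 5, we prove the main result, Theorem 14, on sandwiching polynomials for functions of PTFs. We also show that neither of its assumptions can be dropped.
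- In Section 6, we derive polynomial-time algorithms for agnostic, smoothed agnostic and testable learning.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\mathrm{op}}$ for the operator norm. Expectations refer to a probability measure $\mu$ on $\mathbb R^d$, and $\|F\|_r=(\mathbb E|F|^r)^{1/r}$. The tensor of $j$-th derivatives is $\nabla^jF$. For a scalar or tensor-valued polynomial $F$, put
$$N(F)=\sum_{j\ge0}\|\nabla^jF\|_2 .$$
The letter $Z$ denotes an independent standard Gaussian vector, and $\exp_k$ is the $k$-fold iterated exponential. The constant $C$ is universal, while $C_k,c_k>0$ depend only on $k$. Their values may change between occurrences.

Let $\mathcal F_{k,m}$ be the class of functions $b(\mathbf 1\{p_1\ge0\},\dots,\mathbf 1\{p_m\ge0\})$, where $b:\{0,1\}^m\to\{0,1\}$ is arbitrary and each $p_j$ is a real polynomial of degree at most $k$.

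### 2.1 Assumptions

**Definition 1.** A probability measure $\mu$ satisfies a *Poincaré inequality* with constant $C_\mu$ if $\operatorname{Var}(f)\le C_\mu\mathbb E|\nabla f|^2$ for all bounded smooth $f$. It satisfies a *log-Sobolev inequality* with constant $C_\mu$ if $\operatorname{Ent}(f^2)\le2C_\mu\mathbb E|\nabla f|^2$ for all such $f$.

The second inequality implies the first with the same constant. Both imply exponential tails, so both extend to polynomials.

**Definition 2** (Eldan and Lee, 2018). A probability measure $e^{-U}dx$ is *$\beta$-semi-log-convex* if $U\in C^2(\mathbb R^d)$ and $\nabla^2U\preceq\beta I$.

**Assumption 1.** The measure $\mu$ has a density and satisfies, with constant $C_\mu$, either

- (i) a Poincaré inequality, in which case we put $\theta=1$; or
- (ii) a log-Sobolev inequality, in which case we put $\theta=1/2$.

**Assumption 2.** The measure $\mu$ is $\beta$-semi-log-convex for some $\beta>0$.

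Our bounds depend on $\mu$ only through $\kappa=1+\beta C_\mu$. This number and the class $\mathcal F_{k,m}$ are invariant under dilations. **From Section 2.2 on, we normalize $C_\mu=1$.**

**Gaussian smoothing.** Let $\mu$ be the law of $X+\sigma Z$, where $X\sim\rho$. Its potential satisfies
$$\nabla^2U(x)=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(X\mid X+\sigma Z=x)\preceq\sigma^{-2}I .$$
If $\rho$ satisfies either inequality of Definition 1, then $\mu$ satisfies it with $C_\mu\le C_\rho+\sigma^2$. Proofs of both facts can be found in Gao et al. (2024). Hence
$$\kappa\le2+C_\rho/\sigma^2. \tag{2.1}$$

**Log-concave distributions.** Recent preprints prove the Kannan–Lovász–Simonovits (KLS) conjecture: every isotropic log-concave measure has Poincaré constant at most $C$ (Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026; another proof is due to Song and Zhang). So $\kappa$ is dimension-free for every smoothed isotropic log-concave measure, and for every isotropic log-concave measure with an $O(1)$-Lipschitz score. We use KLS only for these examples.

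**Multimodal distributions.** The output of an $L$-Lipschitz generator with Gaussian input has log-Sobolev constant at most $L^2$, whatever the latent dimension, so (2.1) applies to it. If $\rho$ is any measure on a ball of radius $R$, its smoothing is a $\sigma e^{R^2/(2\sigma^2)}$-Lipschitz image of a standard Gaussian (Mikulincer and Shenfeld, 2023; Gao et al., 2024). These Gaussian mixtures fall under case (ii) with $\kappa\le1+e^{R^2/\sigma^2}$.

### 2.2 Moment and divergence inequalities

**Lemma 3** (Aida and Stroock, 1994; Milman, 2009). *Under Assumption 1, let $f$ be locally Lipschitz, with $f$ and $\nabla f$ of polynomial growth. Then for $r\ge2$,*
$$\|f-\mathbb Ef\|_r\le Cr^\theta\|\nabla f\|_r .$$

Applying the lemma to $|F|$ gives $\|F\|_r\le\|F\|_2+Cr\|\nabla F\|_r$. By iteration, every tensor-valued polynomial of degree at most $k$ satisfies
$$\|F\|_r\le(Cr)^kN(F). \tag{2.2}$$
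The Leibniz rule and the case $r=4$ then give, for scalar polynomials of degree at most $k$,
$$N(pq)\le C_kN(p)N(q). \tag{2.3}$$

Assumption 2 enters only through the following standard consequence of Bochner's identity.

**Lemma 4.** *Under Assumption 2, let $\psi:\mathbb R^d\to\mathbb R^n$ and $u:\mathbb R^d\to\mathbb R^{n\times d}$ be smooth and bounded, with bounded first derivatives. Then*
$$\mathbb E\langle\nabla\psi,u\rangle\le\|\psi\|_2\big(\|\nabla u\|_2^2+\beta\|u\|_2^2\big)^{1/2}.$$

## 3 Flat polynomials

Let $T$ be a symmetric tensor of order $k\ge1$. Its *Appell polynomial* $A_T$ is the unique polynomial with
$$\nabla^kA_T=T,\qquad\mathbb E\nabla^jA_T=0\quad(0\le j<k).$$
These conditions determine the homogeneous parts of $A_T$ successively, starting from degree $k$. Applying the Poincaré inequality entrywise gives
$$\|\nabla^jA_T\|_2\le|T|\qquad(0\le j\le k). \tag{3.1}$$
We write $T^{(j)}$ for $T$ arranged as a $d^j\times d^{k-j}$ matrix.

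**Definition 5.** A symmetric tensor $T$ of order $k\ge2$ is *$\tau$-flat* if $|T|\le1$ and $\|T^{(j)}\|_{\mathrm{op}}\le\tau$ for all $1\le j<k$.

The bound (2.2) allows moments to grow like $r^k$. Flat polynomials behave like linear forms over a long range of $r$.

**Proposition 6** (Moments of flat polynomials). *Under Assumption 1, let $T$ be a $\tau$-flat tensor of order $k$. Then*
$$\|A_T\|_r\le C_kr^\theta\qquad\text{for }2\le r\le\tau^{-1/(4k)} .$$

**Remark 7.** In case (ii), such a bound also follows from Adamczak and Wolff (2015). Case (i) leaves no slack, since moment growth $r^{1+c}$ violates Carleman's condition for every $c>0$. Our proof shows that the Poincaré inequality passes flatness from $T$ down to the random tensors $\nabla^jA_T(x)$. This forces $|\nabla A_T|^2$ to be nearly constant.

**Proposition 8** (Decomposition). *Under Assumption 1, let $p$ have degree at most $k$, where $k\ge2$. Suppose that $N(p)\le1$, and let $0<\tau\le1$. Then*
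$$p=A_T+\sum_{j=1}^na_jb_j+c,\qquad n\le\tau^{-2},$$
*where $T$ is $\tau$-flat of order $k$, the polynomials $a_j,b_j,c$ have degree at most $k-1$, and*
$$N(a_j),\,N(b_j)\le C_k,\qquad N(c)\le C_k\tau^{-2}.$$

## 4 Polynomial envelopes

We first approximate the exponentials $e^{\mathrm ip}$, which turn the sum in Proposition 8 into a product.

**Definition 9.** A function $f:\mathbb R^d\to\mathbb C$ is *$(D,L)$-enclosed* if there are a complex polynomial $P$ and a real polynomial $R$, both of degree at most $D$, such that
$$|f-P|\le R\ \text{ on }\mathbb R^d,\qquad\|R\|_L\le e^{-L}.$$
We call $R$ the *envelope*.

**Lemma 10.** *Let $\Lambda\ge1$ and $L\ge2$. For a large enough $C$, put $M=C(\Lambda L)^2$ if $\theta=1/2$ and $M=e^{C\Lambda L}$ if $\theta=1$. Suppose that a real polynomial $q$ of degree at most $k$ satisfies $\|q\|_r\le\Lambda r^\theta$ for $2\le r\le ML$. Then $e^{\mathrm iq}$ is $(kM,L)$-enclosed.*

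The constant in Proposition 6 does not depend on $\tau$. We may therefore choose $M$ first and $\tau$ afterwards, which is what makes the induction close.

**Theorem 11.** *Under Assumption 1, let $L\ge2$, and let $p$ be a real polynomial of degree at most $k$ with $N(p)\le L$. Then $e^{\mathrm ip}$ is $(D_k(L),L)$-enclosed, where*
$$D_k(L)=\begin{cases}\exp_k(C_kL^2)&\text{in case (i)},\\ C_kL^{(Ck)^{2k}}&\text{in case (ii)}.\end{cases}$$

**Corollary 12.** *Under Assumption 1, let $p_1,\dots,p_m$ be real polynomials of degree at most $k$ with $N(p_j)\le L$, where $L\ge1$. Let $\varphi:\mathbb R^m\to[0,1]$ be 1-Lipschitz for the $\ell^1$ norm, and let $0<\varepsilon\le1/2$. There are real polynomials $P,R$ of degree at most $D_k(C_k(mL/\varepsilon)^5)$ such that*
$$|\varphi(p_1,\dots,p_m)-P|\le R,\qquad\|R\|_2\le\varepsilon .$$

## 5 Anti-concentration and sandwiching polynomials

To pass to thresholds, we must bound the mass near the zero set of a polynomial. The inequality of Carbery and Wright (2001) requires log-concavity. The following substitute does not.

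**Proposition 13** (Anti-concentration). *Under Assumptions 1 and 2, let $p\ne0$ have degree at most $k$, and let $0<\varepsilon\le1/2$. Then*
$$\mu\{|p|\le\delta N(p)\}\le\varepsilon\qquad\text{for }\delta=c_k(\varepsilon/\kappa)^{C2^k}.$$

**Theorem 14** (Sandwiching). *Under Assumptions 1 and 2, let $f\in\mathcal F_{k,m}$ and $0<\varepsilon\le1/2$. There are polynomials $P_-\le f\le P_+$ with $\|P_+-P_-\|_2\le\varepsilon$ and degree at most*
$$D(k,m,\kappa,\varepsilon)=\begin{cases}\exp_k\big(C_k(\kappa m/\varepsilon)^{C2^k}\big)&\text{in case (i)},\\ C_k(\kappa m/\varepsilon)^{(Ck)^{2k}}&\text{in case (ii)}.\end{cases}$$

**Remark 15.** The proof uses Assumption 2 only through Proposition 13. For a general isotropic log-concave measure, the Carbery–Wright inequality can take its place whenever $N(p_j)/\|p_j\|_2$ is bounded. This ratio need not be bounded. It has order $\sqrt d$ for $p=|x|^2-d$ under the isotropic uniform measure on a ball.

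The next result shows that both assumptions matter. In particular, part (a) shows that the tail condition of Klivans and Meka (2013) no longer suffices in degree two.

**Proposition 16** (Lower bounds).

*(a) For every large $d$, there is a $1$-semi-log-convex measure on $\mathbb R^d$ with $\mathbb Ee^{\langle v,X\rangle}\le e^{|v|^2}$ for all $v$, and a quadratic PTF $f$, such that $\|f-P\|_1\ge1/5$ whenever $\deg P\le\sqrt d/480$.*

*(b) For every $D$, there is a measure on $\mathbb R$ satisfying Assumption 1(ii) with $C_\mu=1$ such that $\|\mathbf 1\{x\ge0\}-P\|_1\ge1/5$ whenever $\deg P\le D$.*

## 6 Applications to agnostic learning

The learner receives independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$, where $d\ge2$. Put
$$\operatorname{err}(h)=\mathbb P(h(X)\ne Y),\qquad\mathrm{opt}=\inf_{f\in\mathcal F_{k,m}}\operatorname{err}(f).$$
In this section $D=D(k,m,\kappa,\varepsilon/4)$.

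**Corollary 17** (Agnostic learning). *Suppose that the law of $X$ satisfies Assumptions 1 and 2. In time $\operatorname{poly}(d^D,1/\varepsilon)$, degree-$D$ polynomial regression returns, with probability at least $0.9$, a classifier with $\operatorname{err}(h)\le\mathrm{opt}+\varepsilon$. It needs no information about the law of $X$ beyond an upper bound on $\kappa$.*

Without smoothness, we can compete with the benchmark of Chandrasekaran et al. (2024),
$$\mathrm{opt}_\sigma=\inf_{f\in\mathcal F_{k,m}}\mathbb P(f(X+\sigma Z)\ne Y).$$

**Corollary 18** (Smoothed benchmark). *Suppose that the law $\rho$ of $X$ satisfies one of the inequalities of Definition 1. The same algorithm, with $\kappa=2+C_\rho/\sigma^2$, achieves $\operatorname{err}(h)\le\mathrm{opt}_\sigma+\varepsilon$.*

By the KLS theorem, this applies to every isotropic log-concave distribution, with no restriction on the intrinsic dimension of the concept.

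**Corollary 19** (Moment matching and testable learning). *Let $\mu$ satisfy Assumptions 1 and 2.*

*(a) If $\nu$ has the same moments as $\mu$ up to order $D$, then $|\mathbb E_\nu f-\mathbb E_\mu f|\le\varepsilon$ for every $f\in\mathcal F_{k,m}$.*

*(b) Given the moments of $\mu$ up to order $2D$, there is an algorithm that either rejects or returns a classifier, and runs in time polynomial in $d$ for fixed $k,m,\kappa,\varepsilon$. If $X\sim\mu$, it rejects with probability at most $0.1$. For every law of $(X,Y)$, the probability that it returns $h$ with $\operatorname{err}(h)>\mathrm{opt}+\varepsilon$ is at most $0.1$.*

## 7 Related work

Agnostic learning of PTFs is well developed for Gaussian inputs and on the Boolean cube, through surface area and noise sensitivity (Klivans et al., 2008; Diakonikolas et al., 2010; Kane, 2011a; Pesenti et al., 2026). Diakonikolas et al. (2018) learn PTFs under log-concave marginals with adversarial noise, but their error is a power of the noise rate rather than $\mathrm{opt}+\varepsilon$. Chandrasekaran et al. (2024) and Klivans et al. (2026) work with general light-tailed distributions. Their degrees grow with the intrinsic dimension of the concept, which is $d$ for a generic PTF.

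Bizeul (2026) proves that strongly log-concave measures admit polynomial approximation at the Gaussian rate. Combined with anti-concentration, this yields approximators for PTFs of much smaller degree than ours under well-conditioned strongly log-concave measures. That route needs uniform convexity and gives no pointwise bounds. Without uniform convexity, the bound of Bizeul and Klartag (2025a) for Lipschitz functions depends on the dimension even for products of Laplace measures.

The closest work is that of Kane (2011b), who proves that bounded independence fools PTFs of Gaussians. Slot et al. (2024) extend this to testable learning. We take from Kane the plan of decomposing a polynomial into pieces with controlled moments and treating them in order of degree. For the Gaussian itself, his exponent $2^{O(k)}$ is better than our $k^{O(k)}$. Flatness is the eigenregularity of De and Servedio (2014), and Proposition 8 is a greedy decomposition of the kind they use. In Wiener chaos, small contractions make the gradient norm concentrate (Nualart and Ortiz-Latorre, 2008). Proposition 6 obtains this effect from a Poincaré inequality, without the Gaussian product formula.

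Appell polynomials also appear in the KLS proof of Balasubramanian and Kasiviswanathan (2026). The conformal map in Lemma 10 is the classical one behind the Mittag-Leffler polynomials; see Bizeul and Klartag (2025b) for complex-analytic approximation under the Laplace weight. The test in Corollary 19 is a spectral moment test, as in Goel et al. (2024).

## 8 Conclusions and discussion

We have shown that isoperimetry and one-sided smoothness make constant-degree PTFs agnostically learnable in polynomial time. In the smoothed model, dimension-free approximation extends from halfspaces to every fixed degree for log-concave inputs, but not for general sub-Gaussian inputs.

Two questions remain. First, we do not achieve $\mathrm{opt}+\varepsilon$ for log-concave measures with no smoothness. For these we obtain only Corollary 18, and Remark 15 describes the obstacle. Second, we do not know whether the iterated exponential in case (i) can be replaced by a single one.

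# Appendix

## A Proof of Lemma 4

For a smooth, compactly supported vector field $v$, put $\partial^*v=\langle\nabla U,v\rangle-\operatorname{div}v$. Integration by parts gives $\mathbb E\langle\nabla g,v\rangle=\mathbb E[g\,\partial^*v]$ for $g\in C^1$. Moreover,
$$\partial_l(\partial^*v)=(\nabla^2U\,v)_l+\partial^*(\partial_lv).$$
Integrating by parts twice, we obtain
$$\mathbb E(\partial^*v)^2=\mathbb E\langle\nabla^2U\,v,v\rangle+\mathbb E\sum_{j,l}\partial_jv_l\,\partial_lv_j\le\beta\|v\|_2^2+\|\nabla v\|_2^2 .$$
For compactly supported $u$, apply this to each row and use Cauchy–Schwarz. In general, multiply $u$ by $\chi(x/t)$, where $\chi$ is a smooth cutoff equal to one near the origin, and let $t\to\infty$. ∎

## B Proofs of the results on flat polynomials

**Proof of Proposition 6.** Put $H_n=\nabla^nA_T$. By (3.1) and (2.2), we have $\|H_n\|_2\le1$ and $\|H_n\|_4\le C_k$.

*Step 1: the derivatives are flat.* For a matrix $B$, let $[B]=|BB^\top|=|B^\top B|$. Then
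$$\|B\|_{\mathrm{op}}^2\le[B]\le\|B\|_{\mathrm{op}}|B|.$$
For $2\le n\le k$, define
$$s_n=\max_{1\le j<n}\big(\mathbb E\,[H_n^{(j)}]^2\big)^{1/2}.$$
Flatness gives $s_k\le\tau$.

Fix $2\le n<k$ and $1\le j<n$. Put $B=H_n^{(j)}$, $B_1=H_{n+1}^{(j)}$ and $B_2=H_{n+1}^{(j+1)}$. Since $H_{n+1}$ is symmetric,
$$\sum_l\partial_lB\,\partial_lB^\top=B_1B_1^\top,\qquad\sum_l\partial_lB^\top\partial_lB=B_2^\top B_2 .$$
We have $\mathbb EB=0$. For each fixed vector $v$, the Poincaré inequality therefore gives $\mathbb E|B^\top v|^2\le\mathbb E|B_1^\top v|^2$. Thus $0\preceq\mathbb EBB^\top\preceq\mathbb EB_1B_1^\top$, and
$$|\mathbb EBB^\top|\le|\mathbb EB_1B_1^\top|\le s_{n+1}.$$
Pointwise, we also have
$$\sum_l|\partial_l(BB^\top)|^2\le4\sum_l|\partial_lB\,B^\top|^2=4\langle B_2^\top B_2,B^\top B\rangle\le4[B_2][B].$$
The Poincaré inequality for the entries of $BB^\top$ now yields
$$\mathbb E[B]^2\le|\mathbb EBB^\top|^2+4\,\mathbb E\big([B_2][B]\big)\le s_{n+1}^2+4s_{n+1}s_n .$$
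Maximizing over $j$ and solving the quadratic inequality gives $s_n\le5s_{n+1}$. Consequently,
$$\big(\mathbb E\|H_n^{(1)}\|_{\mathrm{op}}^4\big)^{1/4}\le5^{k/2}\sqrt\tau\qquad(2\le n\le k). \tag{B.1}$$

*Step 2: the gradient norm is nearly constant.* Let $g=|H_1|^2-\mathbb E|H_1|^2$, a polynomial of degree at most $2k-2$. For $n\ge1$, the Leibniz rule writes $\nabla^ng$ as a sum of $2^n$ tensors. Up to a permutation of indices, each has the form
$$(H_{a+1}^{(1)})^\top H_{b+1}^{(1)},\qquad a+b=n,$$
where $H_1^{(1)}$ is the column vector $H_1$. One of $a,b$ is positive, say $a$. The norm of this term is then at most $\|H_{a+1}^{(1)}\|_{\mathrm{op}}|H_{b+1}|$.

Hölder's inequality and (B.1) give $\|\nabla^ng\|_2\le C_k\sqrt\tau$. Also $\|g\|_2\le\|\nabla g\|_2$, so $N(g)\le C_k\sqrt\tau$. By (2.2), for $2\le r\le\tau^{-1/(4k)}$,
$$\|\nabla A_T\|_r^2\le1+\|g\|_r\le1+C_kr^{2k}\sqrt\tau\le C_k .$$
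Since $\mathbb EA_T=0$, Lemma 3 finishes the proof. ∎

**Proof of Proposition 8.** Start from $T=\nabla^kp$, so that $|T|\le1$. Suppose that $T$ is not $\tau$-flat. Then there are tensors $V,W$ of positive orders $l$ and $k-l$, with norms at most one, such that
$$s=\langle T,V\otimes W\rangle\in(\tau,1].$$
We may symmetrize $V$ and $W$, which preserves $s$ and does not increase their norms. Replace $T$ by $T-s\operatorname{Sym}(V\otimes W)$. This lowers $|T|^2$ by at least $s^2>\tau^2$. After $n\le\tau^{-2}$ steps we therefore reach a $\tau$-flat tensor.

At step $j$, record $a_j=s\binom kl^{-1}A_V$ and $b_j=A_W$. Comparing leading terms gives $\nabla^k(a_jb_j)=s\operatorname{Sym}(V\otimes W)$. For the final tensor $T$, the polynomial $c=p-A_T-\sum_ja_jb_j$ thus has degree at most $k-1$. The norm bounds follow from (3.1) and (2.3). ∎

## C Proofs of the envelope bounds

**Proof of Lemma 10.** We construct univariate polynomials $P,R$ of degree at most $M$ with $|e^{\mathrm it}-P(t)|\le R(t)$ on $\mathbb R$, and then substitute $t=q(x)$.

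*Case $\theta=1/2$.* Choose an even $n$ with $e^4\Lambda^2L\le n\le M$. Take the Taylor polynomial of degree $n-1$, with $R(t)=t^n/n!$. Then
$$\|R(q)\|_L=\frac{\|q\|_{nL}^n}{n!}\le\big(e\Lambda\sqrt{L/n}\big)^n\le e^{-n}\le e^{-L}.$$

*Case $\theta=1$.* Put $K=8\Lambda L$ and $n=\lceil e^{4K}\rceil$. On the unit disc, define $\phi(z)=\frac4{\pi K}\arctan z$. This function has three properties:

- $|\operatorname{Re}\phi|<1/K$ on the disc;
- $|\phi(z)|\le2|z|/K$ for $|z|\le1/2$;
- $\phi(\mathrm i\varrho)=\mathrm i$ for $\varrho=\tanh(\pi K/4)$.

Expand $e^{t\phi(z)}=\sum_jc_j(t)z^j$. Since $\phi(0)=0$, each $c_j$ is a polynomial of degree at most $j$. Set
$$P(t)=\sum_{j<n}c_j(t)(\mathrm i\varrho)^j,\qquad u=|t|/K.$$
Cauchy's estimate gives $|c_j(t)|\le e^u$. Since $1-\varrho\ge e^{-2K}$,
$$|e^{\mathrm it}-P(t)|\le\frac{\varrho^n}{1-\varrho}\,e^u\le\exp(2K-e^{2K})\,e^u\le e^{-2K}e^u .$$

If $u\le e^3n$, then $u^{110n}/(110n)!\le1/2$. Taylor's theorem for $\cosh$ gives
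$$e^u\le2\cosh u\le4\sum_{j<55n}\frac{u^{2j}}{(2j)!}.$$
If $u>e^3n$, Cauchy's estimate on the circle of radius $n/u$ gives $|c_j(t)|\le e^{2n}(u/n)^j$. In this range,
$$|e^{\mathrm it}-P(t)|\le1+ne^{2n}(u/n)^n\le(e^3u/n)^n\le(u/n)^{2n}.$$
We may therefore take
$$R(t)=4e^{-2K}\sum_{j<55n}\frac{(t/K)^{2j}}{(2j)!}+\Big(\frac t{Kn}\Big)^{2n},$$
whose degree is at most $110n\le M$. The moment hypothesis yields
$$\|R(q)\|_L\le4e^{-2K}\sum_{j\ge0}(e/8)^{2j}+4^{-2n}\le e^{-L}.\qquad∎$$

**Proof of Theorem 11.** We argue by induction on $k$. For $k=1$, Lemma 3 gives $\|p-\mathbb Ep\|_r\le CLr^\theta$. Lemma 10 then applies to $p-\mathbb Ep$, and we multiply by the constant $e^{\mathrm i\mathbb Ep}$. Now let $k\ge2$.

*Step 1: the flat part.* Put $\ell=3L$ and $\Lambda=C_kL$, where $C_k\ge1$ is the constant of Proposition 6. Let $M\ge\ell$ be given by Lemma 10 for $(\Lambda,\ell)$, and put $\tau=(M\ell)^{-4k}$. Applying Proposition 8 to $p/L$ and rescaling, we get
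$$p=LA_T+w,\qquad w=\sum_{j=1}^na_jb_j+c .$$
By Proposition 6 and Lemma 10, $e^{\mathrm iLA_T}$ is $(kM,\ell)$-enclosed.

Choose an integer $B\le C_kM^{17k}$ that bounds $\ell$, $n$, $N(c)$ and all $N(a_j),N(b_j)$. In particular $B\ge6$. By (2.2), there is $H=C_kB^{2k}\ge B^{2k}$ such that
$$\|a_j\|_{(2B+2)\ell},\ \|b_j\|_{(2B+2)\ell}\le H.$$
Put $Q=H^2$.

*Step 2: trigonometric truncation of the factors.* Write $\arcsin s=\sum_{l\ge0}\alpha_ls^{2l+1}$, where $\alpha_l\ge0$ and $\sum_l\alpha_l=\pi/2$. Define
$$h(y)=Q\sum_{l<B}\alpha_l\sin^{2l+1}(y/Q).$$
For every real $y$,
$$|h(y)|\le Q\arcsin|\sin(y/Q)|\le|y|,\qquad|y-h(y)|\le2|y|(y/Q)^{2B}.$$
The second bound follows from the tail of the series when $|y|\le Q$, and from the first bound otherwise. For real $a,b$, it follows that
$$|ab-h(a)h(b)|\le2|ab|\,\frac{a^{2B}+b^{2B}}{Q^{2B}}\le2\,\frac{a^{2B+2}+b^{2B+2}}{Q^{2B}}.$$
With $S=\sum_jh(a_j)h(b_j)$, we obtain
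$$|e^{\mathrm iw}-e^{\mathrm ic}e^{\mathrm iS}|\le R_0:=2Q^{-2B}\sum_j\big(a_j^{2B+2}+b_j^{2B+2}\big),$$
and
$$\|R_0\|_\ell\le4BH^{2-2B}\le H^{4-2B}\le e^{-\ell}/3 .$$

*Step 3: reduction to degree $k-1$.* Call the sum of the absolute values of the coefficients of a linear combination its *mass*. The function $h$ is a combination of exponentials $e^{\mathrm i\omega y}$ with $|\omega|\le2B/Q$, of mass at most $2Q$. Hence $S$ is a combination, of mass at most $\Gamma=4BQ^2$, of exponentials $e^{\mathrm iq}$. Here each $q$ is real, has degree at most $k-1$, and satisfies $N(q)\le4B^2/Q\le1$.

In particular $|S|\le\Gamma$. For $J=\lceil e^2\Gamma\rceil$,
$$\Big|e^{\mathrm iS}-\sum_{l<J}\frac{(\mathrm iS)^l}{l!}\Big|\le\frac{\Gamma^J}{J!}\le e^{-J}.$$
Expanding the powers gives a finite sum
$$e^{\mathrm ic}\sum_{l<J}\frac{(\mathrm iS)^l}{l!}=\sum_s\gamma_se^{\mathrm iq_s},\qquad\sum_s|\gamma_s|\le e^\Gamma,$$
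in which $\deg q_s\le k-1$ and $N(q_s)\le L':=B+J$.

By induction, each $e^{\mathrm iq_s}$ is $(D_{k-1}(L'),L')$-enclosed, say by $P_s$ and $R_s$. Then $\sum_s\gamma_sP_s$ approximates $e^{\mathrm iw}$ with envelope
$$R_0+e^{-J}+\sum_s|\gamma_s|R_s.$$
The $L^\ell$ norm of this envelope is at most $e^{-\ell}/3+e^{-J}+e^{\Gamma-L'}\le e^{-\ell}$.

*Step 4: multiplication.* Suppose that $|f|,|f'|\le1$, $|f-P|\le R$ and $|f'-P'|\le R'$. Then
$$|ff'-PP'|\le R+R'+RR'.$$
Apply this to $e^{\mathrm iLA_T}$ and $e^{\mathrm iw}$. Since $\ell\ge2L$, the resulting envelope has $L^L$ norm at most $3e^{-\ell}\le e^{-L}$. The degree is at most
$$kM+k(2B+2)+D_{k-1}(L'),\qquad\text{where }L'\le C_kB^{8k+1}\le C_kM^{153k^2}.$$

In case (i), $M\le\exp(C_kL^2)$, so $L'\le\exp(C_kL^2)$ and the step adds one exponential. In case (ii), $M\le C_kL^4$, so the step multiplies the exponent of $L$ by at most $612k^2$. Both bounds on $D_k(L)$ follow. ∎

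**Proof of Corollary 12.** Put $Q=C_kmL/\varepsilon$. Extend the restriction of $\varphi$ to $[-Q,Q]^m$ by reflection. The extension is 1-Lipschitz for the $\ell^1$ norm and has period $4Q$ in each variable. Let $g$ be its convolution with the product of $m$ Fejér kernels of order $J$. Each kernel has first absolute moment at most $CQ/\sqrt J$, so
$$|\varphi(y)-g(y)|\le\frac{CmQ}{\sqrt J}+\sum_j(y_j/Q)^2\qquad(y\in\mathbb R^m).$$
Take $J=\lceil(3CmQ/\varepsilon)^2\rceil$ and substitute $y_j=p_j(x)$. If $C_k$ is large enough, (2.2) shows that each of the two terms has $L^2$ norm at most $\varepsilon/3$.

The function $g(p_1,\dots,p_m)$ is a combination of at most $(2J+1)^m$ exponentials $e^{\mathrm iq}$. The coefficients have modulus at most one, and $N(q)\le\pi JmL/(2Q)\le2J$. Apply Theorem 11 to each exponential with parameter $3mJ\le C_k(mL/\varepsilon)^5$. The envelopes sum to a polynomial of $L^2$ norm at most
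$$(2J+1)^me^{-3mJ}\le e^{-mJ}\le\varepsilon/3.$$
Add the three envelopes and take the real part of the approximator. ∎

## D Proofs of anti-concentration, sandwiching and the lower bounds

**Proof of Proposition 13.** The claim is clear for constants, so we may suppose that $p$ has degree exactly $k\ge1$. Put
$$g_j=|\nabla^jp|,\qquad G_j=\Big(\sum_{l\ge j}g_l^2\Big)^{1/2}\qquad(0\le j\le k).$$
Since $g_k$ is a positive constant, each $G_j$ is smooth and positive. Moreover $G_j|\nabla G_j|\le\sum_{l\ge j}g_lg_{l+1}\le G_j^2$, so $\log G_j$ is 1-Lipschitz.

*Step 1: comparing consecutive derivatives.* Fix $j<k$ and $s>0$. Regard $\nabla^jp$ as a vector and $\nabla^{j+1}p$ as its Jacobian. Put
$$w=\frac{\nabla^jp}{G_{j+1}},\qquad u=\frac{\nabla^{j+1}p}{G_{j+1}},\qquad\psi=\Theta(w),\qquad\Theta(w)=\frac w{\sqrt{|w|^2+s^2}} .$$
Then $|\psi|\le1$, $|u|\le1$ and $|\nabla u|\le2$. Also $\nabla w=u-w\otimes\nabla\log G_{j+1}$. The Jacobian of $\Theta$ satisfies
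$$\frac{s^2}{(|w|^2+s^2)^{3/2}}I\preceq\Theta'(w)\preceq\frac1sI,\qquad|\Theta'(w)w|\le1 .$$
Thus $\nabla\psi$ is bounded, and
$$\langle\nabla\psi,u\rangle\ge\frac{s^2|u|^2}{(|w|^2+s^2)^{3/2}}-1 .$$
By Lemma 4, the fraction has expectation at most $1+\sqrt{4+\beta}\le3\kappa$. It is at least $\eta^2/(3s)$ when $|w|\le s$ and $|u|\ge\eta$. Therefore
$$\mu\{g_j\le sG_{j+1},\ g_{j+1}\ge\eta G_{j+1}\}\le9\kappa s/\eta^2. \tag{D.1}$$

*Step 2: iteration.* Let $\alpha=\varepsilon/(36\kappa k)$, $\eta_k=1$ and $\eta_j=\alpha\eta_{j+1}^2$. For $j<k$ we have $\eta_j\le1/2$, so $g_j<\eta_jG_j$ implies $g_j\le2\eta_jG_{j+1}$. By (D.1),
$$\mu\{g_j<\eta_jG_j\}\le\mu\{g_{j+1}<\eta_{j+1}G_{j+1}\}+\frac\varepsilon{2k}.$$
Since $g_k=G_k$, we conclude that
$$\mu\{|p|<\alpha^{2^k-1}G_0\}\le\varepsilon/2. \tag{D.2}$$

*Step 3: a lower bound on $G_0$.* We have $\|G_0\|_2\ge N(p)/\sqrt{k+1}$, and (2.2) gives $\|G_0\|_4\le C_kN(p)$. By the Paley–Zygmund inequality, $G_0\ge c_kN(p)$ with probability at least $c_k$. On the other hand, Lemma 3 gives
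$$\mu\{|\log G_0-\mathbb E\log G_0|\ge t\}\le Ce^{-t/C}.$$
Together these imply $\mathbb E\log G_0\ge\log N(p)-C_k$. A second use of the tail bound gives $\mu\{G_0\le c_k\varepsilon^CN(p)\}\le\varepsilon/2$. Combining this with (D.2) proves the claim. ∎

**Proof of Theorem 14.** Discard any $p_j$ that is identically zero. Let $\delta\le1$ be given by Proposition 13 for probability $\varepsilon^2/(4m)$. Multiply each $p_j$ by a positive number so that $N(p_j)=1/\delta$.

Write $p=(p_1,\dots,p_m)$ and $f=\Phi(p)$, where $\Phi(y)$ depends only on the signs of the $y_j$. Define
$$\varphi_+(y)=\sup_z\big(\Phi(z)-\|y-z\|_{\ell^1}\big),\qquad\varphi_-(y)=\inf_z\big(\Phi(z)+\|y-z\|_{\ell^1}\big).$$
These functions are 1-Lipschitz and satisfy $0\le\varphi_-\le\Phi\le\varphi_+\le1$. They agree when every $|y_j|>1$. A union bound gives $\|\varphi_+(p)-\varphi_-(p)\|_2\le\varepsilon/2$.

Apply Corollary 12 to $\varphi_\pm$ with accuracy $\varepsilon/8$, obtaining approximators $Q_\pm$ and envelopes $R_\pm$. Set $P_+=Q_++R_+$ and $P_-=Q_--R_-$. Then $P_-\le f\le P_+$ and
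$$P_+-P_-\le\varphi_+(p)-\varphi_-(p)+2R_++2R_- .$$
The right side has $L^2$ norm at most $\varepsilon$. Substituting $L=1/\delta$ into Corollary 12 gives the stated degrees. ∎

**Proof of Proposition 16.** (a) Let $\eta=20/\sqrt d\le1/4$ and $n=\lfloor\sqrt d/480\rfloor$, so that $3n\eta\le1/8$. Put
$$E=\{s\in[1,2]:|s-3/2|\ge\eta\},\qquad f_0(s)=\mathbf 1\{s\ge3/2\}.$$
Suppose that a polynomial $q$ of degree at most $n$ satisfies $|q-f_0|\le1/4$ on $E$, and let $K=\max_{[1,2]}|q|$. Bernstein's inequality gives $|q'|\le3nK$ on $[5/4,7/4]$. Hence $K\le5/4+K/8$, that is, $K\le10/7$. Across the gap in $E$, the polynomial then changes by at most $6nK\eta\le5/14<1/2$, which is a contradiction.

By the Hahn–Banach theorem, there is a signed measure $\lambda$ on $E$, of total variation one, that annihilates all polynomials of degree at most $n$ and satisfies $\int f_0\,d\lambda\ge1/4$.

Let $X=\sqrt S\,Z$ with $S\sim|\lambda|$. Since $S\ge1$, this law is a Gaussian smoothing with $\sigma=1$, and so it is $1$-semi-log-convex. Since $S\le2$, it satisfies the stated sub-Gaussian bound.

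Take $f=\mathbf 1\{|x|^2\ge3d/2\}$. For $s\in E$, Chebyshev's inequality gives
$$|\mathbb Ef(\sqrt sZ)-f_0(s)|\le\frac8{\eta^2d}=\frac1{50}.$$
If $\deg P\le n$, then $q(s)=\mathbb EP(\sqrt sZ)$ is a polynomial of degree at most $n$. Therefore
$$\|f-P\|_1\ge\int|f_0-q|\,d|\lambda|-\frac1{50}\ge\frac14-\frac1{50}>\frac15 .$$

(b) Let $\mu_\eta$ be the image of the standard Gaussian under the continuous odd map with slope $\eta\in(0,1)$ on $[-1,1]$ and slope one elsewhere. The map is 1-Lipschitz, so Assumption 1(ii) holds with constant one.

Suppose that polynomials $P_\eta$ of degree at most $D$ have error below $1/5$ along a sequence $\eta\to0$. The densities of $\mu_\eta$ are uniformly bounded below on $[1,2]$, so the coefficients of $P_\eta$ stay bounded. Thus the oscillation of $P_\eta$ on $[-\eta,\eta]$ tends to zero. Each half of that interval has mass above $1/3$. The error is therefore at least $1/3-o(1)$, which is a contradiction. ∎

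## E Proofs of the learning results

We use the following guarantee, which the analysis of Kalai et al. (2008) establishes. Minimizing the empirical $L^1$ loss over polynomials of degree at most $D$, and then choosing the best threshold, gives a classifier whose empirical error is at most that loss. With repetition and validation, the procedure uses $\operatorname{poly}(d^D,1/\varepsilon)$ time and examples. With probability at least $0.9$, it returns $h$ with
$$\operatorname{err}(h)\le\inf_{\deg P\le D}\mathbb E|Y-P(X)|+\varepsilon/2. \tag{E.1}$$

**Proof of Corollary 17.** For each $f\in\mathcal F_{k,m}$, Theorem 14 gives $\mathbb E|Y-P_+(X)|\le\operatorname{err}(f)+\varepsilon/4$. Now apply (E.1). ∎

**Proof of Corollary 18.** By (2.1), Theorem 14 applies to the law of $X+\sigma Z$. The function $P(x)=\mathbb EP_+(x+\sigma Z)$ is a polynomial of degree at most $D$. By Jensen's inequality,
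$$\mathbb E|Y-P(X)|\le\mathbb E|Y-P_+(X+\sigma Z)|\le\mathbb P(f(X+\sigma Z)\ne Y)+\varepsilon/4.$$
Again apply (E.1). ∎

**Proof of Corollary 19.** (a) Both expectations lie between $\mathbb E_\mu P_-$ and $\mathbb E_\mu P_+$.

(b) Let $e_1,\dots,e_s$ be an orthonormal basis, in $L^2(\mu)$, of the polynomials of degree at most $D$. Here $s\le(d+1)^D$. Draw $n$ examples and form the empirical Gram matrix $\widehat G$ of this basis. Reject unless $\widehat G\preceq2I$. Otherwise, run $L^1$ regression on the same examples and choose the best threshold.

Proposition 13, applied in degree $D$ with probability $1/2$, bounds $N(e_j)$ in terms of $D$ and $\kappa$. By (2.2), $\|e_j\|_4\le K$ for some $K=K(D,\kappa)$. If $X\sim\mu$, then $\mathbb E|\widehat G-I|^2\le s^2K^4/n$. The rejection probability is therefore at most $0.1$ once $n\ge10s^2K^4$.

Now let the law of $(X,Y)$ be arbitrary. Fix $f\in\mathcal F_{k,m}$ with $\operatorname{err}(f)\le\mathrm{opt}+\varepsilon/8$, and let $P_\pm$ be its sandwiching polynomials for $\mu$. If the test accepts, the empirical $L^2$ norm of $P_+-P_-$ is at most $\sqrt2\,\varepsilon/4$. Since $|f-P_+|\le P_+-P_-$ everywhere, the empirical error of $h$ exceeds that of $f$ by at most $\varepsilon/2$.

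Degree-$D$ PTFs have VC dimension at most $s$. If $n\ge Cs/\varepsilon^2$, then with probability at least $0.9$ the empirical errors of $f$ and of all these PTFs are within $\varepsilon/8$ of their true errors. On that event, any returned classifier satisfies $\operatorname{err}(h)\le\mathrm{opt}+\varepsilon$. ∎
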